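# The Optimal Size of Bregman Distances for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman proximal gradient (BPG) methods need a kernel relative to which the loss is smooth. For a linear network of depth $N$ and width $d$, the standard kernel produces Bregman distances of order $d^N$ between networks whose layers have spectral norm at most one, although the loss is bounded there. We ask how small such a distance can be. For fixed depth and fixed rank of the data, the answer is $\Theta((\log d)^{2N-2})$. The lower bound holds for every kernel. The upper bound is attained by an explicit, globally valid kernel built from resolvents, with which BPG reaches approximate stationarity on the spectral norm ball in a number of iterations polylogarithmic in $d$. We prove the same size law for networks with smooth activations such as tanh and GELU.

## 1 Introduction

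The loss of a deep network has no global quadratic upper bound. BPG [2, 3] replaces such a bound by a Bregman distance $D_h$, generated by a problem dependent kernel $h$. Mukkamala, Westerkamp, Laude, Cremers and Ochs [1] found a valid kernel for deep linear neural networks (DLNN), with leading term proportional to $\|W\|_F^{2N}$. They observe that the resulting distances can be very large, and pose the design of numerically stable ones as an open problem.

The issue already appears for well scaled networks. If all layers are orthogonal $d\times d$ matrices and the data are normalized, the loss is at most $2$ and its curvature in the spectral norm is at most $3N^2$. Yet $\|W\|_F^{2N}=(Nd)^N$. This suggests a question: *among all valid kernels, how small can the Bregman distance between well scaled networks be, and can it be independent of the width?*

**Key contribution.** Width independence is impossible, but the unavoidable growth is only polylogarithmic, and we determine its exponent. For fixed depth and fixed rank of the data, the sizes are as follows.

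| Kernel | Largest distance on the spectral norm ball |
|---|---|
| any function of the layers' Frobenius norms | $\Omega(d^N)$ |
| any function of the layers' singular values | $\Omega(d)$ |
| optimal, linear network | $\Theta((\log d)^{2N-2})$ |
| optimal, smooth non-linear network | $\Theta((\log d)^{2N-2})$ |

For linear networks, the kernel is explicit and the bounds also cover growing depth.

### 1.1 Related Work

**Bregman Distances for Factorized Models.** Smoothness relative to a kernel was developed in [2, 3, 4]. Polynomial kernels have been used for matrix factorization [5, 6], DLNN [1] and deep learning [7]. The recent work [8] avoids large fixed kernels for bilinear couplings by changing the kernel at each iterate. We are not aware of earlier lower bounds over all kernels for these models, or of kernels whose size is subpolynomial in the width.

**Differences of Convex Functions.** A function $h$ with $h\pm g$ convex is also called a control function for $g$. Kalton, Konyagin and Veselý [9] characterize the existence of control functions through martingales. We use their idea in both directions. Ahmadi and Hall [10] optimize such decompositions of polynomials by algebraic methods.

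**Matrix Paraproducts.** Paraproducts with $d\times d$ symbols lose a factor $\log d$ compared with the scalar case [11, 12]. This is sharp [13], even for bounded symbols, as shown by Mei [14]. These are the closest results to ours. They concern one matrix multiplication, whereas we need the growth under many. Our lower bound starts from Mei's martingale and adds a lexicographic tensor construction. Our explicit kernel is inspired by the Bellman function with a parameter of [13], see also [15].

## 2 Bregman Proximal Minimization

Let $N,d\ge2$ and $W=(W_1,\dots,W_N)\in\mathcal W:=(\mathbb R^{d\times d})^N$. We write $\|\cdot\|_2$ for the spectral norm and set
$$\|W\|_F^2=\sum_i\|W_i\|_F^2,\qquad \|W\|_\infty=\max_i\|W_i\|_2,\qquad \mathcal B=\{W:\|W\|_\infty\le1\}.$$
The DLNN loss is
$$g(W)=\tfrac12\|W_1\cdots W_NX-Y\|_F^2. \tag{2.1}$$

**Assumption 1.** The data $X,Y\in\mathbb R^{d\times n_T}$ satisfy $\|X\|_F=1$ and $\|Y\|_F\le1$.

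This is the scaling of a mean squared error over samples of unit norm, and it is assumed throughout. Put
$$r=\operatorname{rank}X,\qquad \nu=d\max\{\|X\|_2^2,\|Y\|_2^2\},\qquad m=2N,\qquad s=2N-2.$$
Then $1\le d/r\le\nu\le d$.

### 2.1 Smooth Adaptable Functions

For differentiable $h$, let $D_h(U,W)=h(U)-h(W)-\langle\nabla h(W),U-W\rangle$.

**Definition 1.** A $C^1$ function $h:\mathcal W\to\mathbb R$ is *admissible* for $g$ if $h-g$ and $h+g$ are convex. Equivalently, $|D_g|\le D_h$.

This is the $L$-smad property of [3], with $L$ absorbed into $h$. The normalization $L=1$ makes different kernels comparable.

### 2.2 Size of a Kernel

**Definition 2.** The *size* and the *spectral curvature* of $h$ are
$$R(h)=\max_{U,W\in\mathcal B}D_h(U,W),\qquad \beta(h)=\sup_{U\ne W\in\mathcal B}\frac{2D_h(U,W)}{\|U-W\|_\infty^2}.$$
The *optimal size* is $\kappa(g)=\inf\{R(h):h\text{ admissible for }g\}$.

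Clearly $R(h)\le2\beta(h)$. The product rule gives $|D_g(U,W)|\le\frac32N^2\|U-W\|_\infty^2$ on $\mathcal B$. Thus the loss itself shows no dependence on the width.

## 3 Optimal Bregman Distance for DLNN

**Theorem 3.** There are absolute constants $c,C>0$ such that the loss (2.1) satisfies
$$\Big[c\Big(1+\frac{\log(d/r)}{N}\Big)\Big]^{2N-2}\ \le\ \kappa(g)\ \le\ \Big[C\Big(1+\frac{\log\nu}{N}\Big)\Big]^{2N-2}.$$

The two sides agree up to the values of $c$ and $C$ whenever $r\le\sqrt d$. They also agree for whitened data with $\nu=d/r$. No worst case choice of data is involved. The theorem follows from Propositions 5 and 6 below, as detailed in Section B.3.

### 3.1 Kernels Depending on Norms

The usual families of kernels are far from this size.

**Proposition 4.** Let $h$ be admissible for (2.1).

1. If $h$ is a function of $\|W_1\|_F,\dots,\|W_N\|_F$, then $R(h)\ge\frac12\|X\|_2^2\,d^N$.
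2. If $h$ is a function of the singular values of the layers, then $R(h)\ge\frac12\|X\|_2^2\,d$.

See Section B.4 for the proof. A smaller kernel must therefore depend on how the layers are oriented.

### 3.2 A Resolvent Kernel

We first express the loss through a power of one symmetric matrix. Set
$$\widetilde W_1=\begin{bmatrix}W_1&-I\end{bmatrix},\qquad \widetilde W_i=\operatorname{diag}(W_i,I)\quad(i\ge2),\qquad Z=\begin{bmatrix}X\\Y\end{bmatrix},$$
so that the residual is $\widetilde W_1\cdots\widetilde W_NZ$. Let $S=S(W)$ be the symmetric block tridiagonal matrix with zero diagonal blocks and superdiagonal blocks
$$\widetilde W_N^T,\dots,\widetilde W_1^T,\ \widetilde W_1,\dots,\widetilde W_N.$$
It is affine in $W$ and has order $q=(4N+1)d$. Let $\xi_\pm$ be the block column with first block $Z/2$, last block $\pm Z/2$, and zeros elsewhere. The upper right block of $S^m$ is the product of the superdiagonal blocks. Hence
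$$2g(W)=\langle\xi_+,S^m\xi_+\rangle-\langle\xi_-,S^m\xi_-\rangle. \tag{3.1}$$

The map $S\mapsto\langle\xi,S^m\xi\rangle$ is in general not convex. In contrast, $S\mapsto\langle\xi,S^2(I-tS)^{-1}\xi\rangle$ is a classical convex function on $\{\|tS\|_2<1\}$, and the former map is its Taylor coefficient of order $s$ in $t$. We extract this coefficient by interpolation at logarithmically many nodes. The error is small enough to be absorbed by a term $\|W\|_F^2/(Nd)$.

To make the construction global, let $p=2\lceil\log_2q\rceil$ and
$$v=(6^p+\operatorname{tr}S^p)^{1/p},\qquad \tau=\Big(16v^2+\frac{\|W\|_F^2}{Nd}\Big)^{1/2}.$$
Then $\tau\ge4\|S\|_2$. Let $K$ be the least even integer with $K\ge m+\log_2\nu$, and let $t_j=\cos(j\pi/K)$ for $0\le j\le K$. Let $\alpha_j$ be the coefficient of $t^s$ in the Lagrange polynomial $\prod_{i\ne j}\frac{t-t_i}{t_j-t_i}$. Define
$$u_j^\pm=\tau+\big\langle S\xi_\pm,(\tau I-t_jS)^{-1}S\xi_\pm\big\rangle,\qquad
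h_\star=\sum_{j=0}^K|\alpha_j|\Big((u_j^+)^m+(u_j^-)^m+5\tau^m\Big). \tag{3.2}$$

**Proposition 5.** The kernel $h_\star$ is $C^\infty$, strongly convex and admissible for (2.1) on all of $\mathcal W$. With $M=[C(1+N^{-1}\log\nu)]^{2N-2}$ for an absolute constant $C$,
$$\beta(h_\star)\le M,\qquad 0\le h_\star(W)\le M(1+\|W\|_\infty)^{2N}\quad\text{for all }W\in\mathcal W.$$

Appendix A contains the proof. In particular, $h_\star$ meets the conditions imposed on the kernel in the convergence theorems for BPG and CoCaIn BPG recalled in [1].

### 3.3 A Lower Bound for All Kernels

For an integer $b\ge2$, let $\Lambda_b=\frac1\pi\sum_{j=2}^b\frac1j$. Note that $\pi\Lambda_b\ge\log(b+1)-1$.

**Proposition 6.** If $d\ge2rb^{2N-2}$, then every admissible kernel for (2.1) satisfies
$$R(h)\ge\tfrac14\Lambda_b^{2N-2}.$$

The proof, in Section B.2, constructs a random path of networks along which the expected loss oscillates. The expected value of the kernel must increase with each rise and each fall.

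For $b=\lfloor e^{10}\rfloor$ we have $\Lambda_b>e$, so the choice $d=2rb^{2N-2}$ gives $\kappa(g)\ge\frac14(d/2r)^{1/10}$. Polynomial size is therefore unavoidable at a depth proportional to $\log(d/r)$. On the other hand, Theorem 3 gives $\kappa(g)\le d^{o(1)}$ whenever $N=o(\log d)$.

### 3.4 Iteration Complexity of BPG

Consider BPG with step size $1/2$ for minimizing $g$ over $\mathcal B$:
$$W^{k+1}=\operatorname*{argmin}_{U\in\mathcal B}\big\{\langle\nabla g(W^k),U\rangle+2D_h(U,W^k)\big\},\qquad W^0\in\mathcal B. \tag{3.3}$$
We measure stationarity by $\operatorname{gap}(W)=\max_{U\in\mathcal B}\langle\nabla g(W),W-U\rangle$, which does not depend on $h$.

**Proposition 7.** Let $0<\varepsilon\le1$.

1. For $h=h_\star$, at most $32M/\varepsilon^2=O_N((\log d)^{2N-2}/\varepsilon^2)$ iterates have gap larger than $\varepsilon$.
2. For the kernel of [1], with $Y=0$ and orthogonal initial layers, $\Omega_N(d^{N-1})$ iterates have gap larger than $1$.

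Both parts are proved in Appendix C.

## 4 Bregman Distances for Non-Linear Networks

The exponent $2N-2$ does not depend on the loss being a polynomial. For an activation $\sigma$ applied entrywise, consider
$$g_\sigma(W)=\tfrac12\big\|W_1\sigma\big(W_2\cdots\sigma(W_NX)\big)-Y\big\|_F^2.$$

**Assumption 2.** $\sigma\in C^2(\mathbb R)$, $\sigma(0)=0$, and $\sigma'$ and $\sigma''$ are bounded.

**Theorem 8.** Under Assumptions 1 and 2, there are $c,C,d_0>0$, depending only on $N$ and $\sigma$, with the following properties.

1. There is a $C^\infty$, strongly convex, admissible kernel $h$ for $g_\sigma$ with $R(h)\le C(\log d)^{2N-2}$.
2. If $\sigma'(0)\ne0$, $r\le\sqrt d$ and $d\ge d_0$, then $\kappa(g_\sigma)\ge c(\log d)^{2N-2}$.

Both parts apply to tanh, GELU and SiLU. The proof is in Appendix D. Since (3.1) is no longer available, the upper bound follows the forward and backward passes and loses one logarithm per matrix multiplication.

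## 5 Discussion

**One-sided smoothness.** Plain BPG needs only $h$ and $h-g$ to be convex. In that case $2h-g$ is admissible, so $R(h)\ge\frac12\kappa(g)-3N^2$ for the loss (2.1). The law at fixed depth is unchanged. Our lower bounds concern a single kernel and do not apply to the varying kernels of [8].

**Cost of an update.** With $h_\star$, each step is a strongly convex problem for which we have no closed form. The constants are not optimized. Proposition 7 compares iteration counts at large width, and we make no claim about running time or floating point behavior. The kernel of Theorem 8 is not explicit, and we bound only its size.

**Architecture and scaling.** The upper bounds extend to rectangular layers with dimensions at most $d$ by padding with zeros. The lower bounds use a wide output layer. For non-linear networks Assumption 1 matters: under mean-normalized scaling, the spectral curvature of the loss can itself grow with the width [16].

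## Conclusion and Extensions

At fixed depth, the smallest valid Bregman distance on the spectral norm ball has size $\Theta((\log d)^{2N-2})$, for linear and for smooth non-linear networks. The polynomial growth of existing kernels can thus be removed, while each additional layer necessarily costs two logarithms. It remains to find the leading constant, the exponent for narrow output layers, and a kernel of optimal size with inexpensive updates.

# Appendix

## A Resolvent Kernel and the $L$-smad Property

### A.1 Results for the weights

The following is a form of V. Markov's classical coefficient estimate.

**Lemma 9.** Let $\mu_k=\sum_j\alpha_jt_j^k$ and $A=\sum_j|\alpha_j|$. Then $\mu_s=1$, and $\mu_k=0$ for all other $0\le k\le K$. Moreover, $|\mu_k|\le A$ for all $k$, and $1\le A\le K^s/s!$.

*Proof.* For a polynomial $P$ of degree at most $K$, the sum $\sum_j\alpha_jP(t_j)$ is the coefficient of $t^s$ in $P$. Together with $|t_j|\le1$, this gives everything except the upper bound on $A$.

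Let $\omega(t)=\prod_j(t-t_j)=t\prod_{i<K/2}(t^2-t_i^2)$. The even part of $\omega(t)/(t-t_j)$ is a monic polynomial of degree $K/2$ in $t^2$ with non-negative roots. Its coefficient of $t^s$ is therefore zero or has sign $(-1)^{(K-s)/2}$, independently of $j$. The sign of $\omega'(t_j)$ is $(-1)^j=T_K(t_j)$, where $T_K=\sum_l c_lt^l$ is the Chebyshev polynomial. Hence
$$A=\Big|\sum_j\alpha_jT_K(t_j)\Big|=|c_s|.$$
Finally, $|c_0|=1$, and Chebyshev's differential equation gives $|c_{l+2}|=\frac{K^2-l^2}{(l+1)(l+2)}|c_l|$ for $l\le K$. ∎

### A.2 Results for the resolvents

In the rest of Appendix A, primes denote derivatives along a line in $\mathcal W$ with direction $H$. Fix $\xi\in\{\xi_+,\xi_-\}$ and write $u_j$ for the corresponding function in (3.2). The definitions give
$$\|\xi\|_F\le1,\qquad\|\xi\|_2^2\le\nu/d,\qquad\|S'\|_F^2=4\|H\|_F^2,\qquad\|S'\|_2\le2\|H\|_\infty.$$
The function $v$ is the Schatten $p$-norm of $\operatorname{diag}(6,S)$. Thus $v$, $v^2$ and $\tau$ are smooth and convex. With $\Gamma:=\frac12(\tau^2)''=\tau'^2+\tau\tau''$, we obtain
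$$\Gamma\ge\frac{\|H\|_F^2}{Nd},\qquad(\tau^m)''\ge m\tau^{m-2}\Gamma. \tag{A.1}$$

**Lemma 10.** Each $u=u_j$ is convex and satisfies $\tau\le u\le2\tau$ and
$$\big|\big((u-\tau)\tau^{m-1}\big)''\big|\le(u^m+3\tau^m)''.$$

*Proof.* First treat $S$ and $\tau$ as independent variables on the convex set $\{\tau>0,\ \tau\ge4\|S\|_2\}$. There,
$$u=\tau+\max_V\big\{2\langle V,S\xi\rangle-\langle V,(\tau I-t_jS)V\rangle\big\}$$
is jointly convex. Since $\|(\tau I-t_jS)^{-1}S\|_2\le1/3$, we have $\tau\le u\le\frac{13}{12}\tau$ and
$$\partial_\tau u=1-\|(\tau I-t_jS)^{-1}S\xi\|_F^2>0.$$
Substituting the affine map $S(W)$ and the convex function $\tau(W)$ therefore preserves convexity. Next,
$$(u\tau^{m-1})''=\tau^{m-1}u''+(m-1)\big[2\tau^{m-2}u'\tau'+u\tau^{m-2}\tau''+(m-2)u\tau^{m-3}\tau'^2\big].$$
By $2|u'\tau'|\le u'^2+\tau'^2$ and $\tau\le u\le2\tau$, its absolute value is at most
$$\big[u^{m-1}u''+(m-1)u^{m-2}u'^2\big]+(m-1)\big[2\tau^{m-1}\tau''+(2m-3)\tau^{m-2}\tau'^2\big].$$
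This is at most $(u^m)''+2(\tau^m)''$. Subtracting $\tau^m$ from $u\tau^{m-1}$ gives the claim. ∎

**Lemma 11.** Let $e_l=\tau^{m-l}\langle\xi,S^l\xi\rangle$. For $l>m$, we have $|e_l''|\le65\,\nu\,2^{-l}(\tau^m)''$.

*Proof.* Put $P=\langle\xi,S^l\xi\rangle$ and $\eta=\|\xi\|_2\|S'\|_F$. Since $\|S'S^k\xi\|_F\le(\tau/4)^k\eta$, the product rule gives
$$|P|\le(\tau/4)^l,\qquad|P'|\le l(\tau/4)^{l-1}\eta,\qquad|P''|\le l^2(\tau/4)^{l-2}\eta^2.$$
Also $|(\tau^{m-l})'|\le l\tau^{m-l-1}|\tau'|$ and $|(\tau^{m-l})''|\le l^2\tau^{m-l-2}\Gamma$. Therefore
$$|e_l''|\le l^24^{-l}\tau^{m-2}\big(\Gamma+8|\tau'|\eta+16\eta^2\big)\le l^24^{-l}\tau^{m-2}\big(2\Gamma+32\eta^2\big).$$
The first inequality in (A.1) gives $\eta^2\le2m\nu\Gamma$. The second inequality in (A.1) and $l^2\le2^l$ finish the proof. ∎

### A.3 Proof of Proposition 5

*Admissibility.* The Neumann series and Lemma 9 give
$$\sum_j\alpha_j(u_j-\tau)\tau^{m-1}=\sum_{k\ge0}\mu_ke_{k+2}=\langle\xi,S^m\xi\rangle+\sum_{l\ge K+3}\mu_{l-2}e_l.$$
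Because $\|S\|_2\le\tau/4$, the series and its first two derivatives converge locally uniformly. By Lemma 11 and $2^K\ge16\nu$, the second derivative of the last sum has absolute value at most
$$65\,\nu\,2^{-K-2}A\,(\tau^m)''\le2A\,(\tau^m)''.$$
Lemma 10 now yields
$$|\langle\xi,S^m\xi\rangle''|\le\sum_j|\alpha_j|\,(u_j^m+5\tau^m)''.$$
Averaging over $\xi_\pm$ and using (3.1) gives $|g''|\le h_\star''$. Strong convexity follows from $h_\star''\ge5(\tau^m)''$, (A.1) and $\tau\ge24$.

*Size.* Let $W\in\mathcal B$ and $\|H\|_\infty\le1$. Then $\|S\|_2\le3$ and $\|S'\|_2\le2$. The choice of $p$ gives $pq\le2^p$, so
$$\operatorname{tr}S^p\le6^p,\qquad|(\operatorname{tr}S^p)'|\le6^p,\qquad|(\operatorname{tr}S^p)''|\le p\,6^p.$$
It follows that $6\le v\le12$, $|v'|\le1$ and $0\le v''\le6$. The function $\|W\|_F^2/(Nd)$ and its first two derivatives are at most $2$ in absolute value. The resolvents in (3.2) have norm at most $1/18$.

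Thus $\tau$, $u_j^\pm$ and their first two derivatives are bounded by an absolute constant $C_0\ge1$. Consequently,
$$\beta(h_\star)\le7Am^2C_0^m.$$
Now use $A\le(eK/s)^s$, $K/s\le3+N^{-1}\log_2\nu$ and $m\le2s$.

For arbitrary $W$, we have $\|S\|_2\le2(1+\|W\|_\infty)$, hence $v\le12(1+\|W\|_\infty)$ and $\tau\le49(1+\|W\|_\infty)$. Together with $u_j^\pm\le2\tau$, this gives the global bound. ∎

## B Lower Bounds

### B.1 Iterated triangular truncation

Let $G\in\mathbb R^{b\times b}$ have zero diagonal and entries $G_{jl}=\frac1{\pi(j-l)}$ for $j\ne l$. Hilbert's inequality states that $\|G\|_2\le1$. Put $\rho(j)=\sum_{l<j}G_{jl}\ge0$. Then
$$\frac1b\sum_{j=1}^b\rho(j)=\frac1{\pi b}\sum_{l=1}^{b-1}\frac{b-l}{l}=\Lambda_b.$$

Let $n=b^s$. Identify $k\in\{1,\dots,n\}$ with $(k_1,\dots,k_s)\in\{1,\dots,b\}^s$ in lexicographic order. Let $G_i=I\otimes\cdots\otimes G\otimes\cdots\otimes I$ act on the $i$-th coordinate. It is a contraction with zero diagonal. Let $P_k$ be the coordinate projection onto the indices $\le k$, with $P_0=0$.

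**Lemma 12.** There is $\gamma\in\{\pm1\}^n$ such that the numbers
$$F_k=\tfrac1n\,\gamma^TP_kG_sP_k\cdots G_1P_k\mathbf 1$$
satisfy $\sum_{k=1}^n|F_k-F_{k-1}|\ge\Lambda_b^s$.

*Proof.* Fix $k$, and set $w_0=\mathbf 1$ and $w_i=G_iP_kw_{i-1}$. We claim that $w_i(j)=\rho(k_1)\cdots\rho(k_i)$ whenever $j$ agrees with $k$ in its first $i$ coordinates.

For such $j$, let $j^{(l)}$ be $j$ with its $i$-th coordinate replaced by $l\ne k_i$. This index agrees with $k$ in the first $i-1$ coordinates, and it precedes $k$ exactly when $l<k_i$. Thus
$$w_i(j)=\sum_{l<k_i}G_{k_il}\,w_{i-1}(j^{(l)}),$$
and the claim follows by induction on $i$.

Consequently, $F_k-F_{k-1}$ equals $\frac{\gamma_k}n\prod_i\rho(k_i)$ plus a function of $\gamma_1,\dots,\gamma_{k-1}$. Choose the signs successively so that $|F_k-F_{k-1}|\ge\frac1n\prod_i\rho(k_i)$. These lower bounds sum to $\Lambda_b^s$. ∎

### B.2 Proof of Proposition 6

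For $\delta\in[-1,1]^n$, set
$$B_i=\operatorname{diag}(\delta)\,G_i\operatorname{diag}(\delta),\qquad x=\frac{\delta}{\sqrt n},\qquad y=\frac{\gamma\odot\delta}{\sqrt n},\qquad F(\delta)=y^TB_s\cdots B_1x,$$
where $\odot$ is the entrywise product. Since $G_i$ has zero diagonal, $B_i$ is affine in each coordinate of $\delta$ separately. For $\theta\in\{\pm1\}^2$, define the contractions
$$V_1=\tfrac1{\sqrt2}\begin{bmatrix}B_{N-1}&B_N^T\end{bmatrix},\qquad V_i=\operatorname{diag}(B_{N-i},B_{N+i-1}^T)\ \ (1<i<N),\qquad V_N=\tfrac1{\sqrt2}\begin{bmatrix}\theta_1x\\\theta_2y\end{bmatrix}.$$
Then $V_1\cdots V_N=\frac12(\theta_1\bar x+\theta_2\bar y)$, where $\bar x=B_{N-1}\cdots B_1x$ and $\bar y=B_N^T\cdots B_s^Ty$. Note that $\langle\bar x,\bar y\rangle=F(\delta)$.

Let the rows of $\Pi\in\mathbb R^{r\times d}$ be an orthonormal basis of the range of $X$, so that $\|\Pi X\|_F=1$. Define $W^\theta(\delta)\in\mathcal B$ by
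$$W_i=V_i\otimes I_r\quad(i<N),\qquad W_N=V_N\otimes\Pi,$$
padded with zeros. This is possible because $d\ge2rn$. The output of this network is $\frac12(\theta_1\bar x+\theta_2\bar y)\otimes\Pi X$. On expanding the squares, all terms containing $Y$ cancel in the sum
$$\sum_\theta\theta_1\theta_2\,g(W^\theta(\delta))=F(\delta). \tag{B.1}$$

Let $h$ be admissible and put $\phi(\delta)=\sum_\theta D_h(W^\theta(\delta),0)$. Then $0\le\phi\le4R(h)$. By (B.1), both $\phi+F$ and $\phi-F$ are convex in each coordinate of $\delta$.

Take independent uniform signs $\epsilon_1,\dots,\epsilon_n$ and let $\delta^k=(\epsilon_1,\dots,\epsilon_k,0,\dots,0)$. Jensen's inequality gives $\mathbb E(\phi\pm F)(\delta^k)\ge\mathbb E(\phi\pm F)(\delta^{k-1})$. Summing over $k$ yields
$$4R(h)\ \ge\ \mathbb E\phi(\delta^n)-\phi(0)\ \ge\ \sum_{k=1}^n\big|\mathbb EF(\delta^k)-\mathbb EF(\delta^{k-1})\big|. \tag{B.2}$$
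Since $\operatorname{diag}(\delta^k)^2=P_k$, we have $F(\delta^k)=F_k$ for every choice of signs. Lemma 12 completes the proof. ∎

### B.3 Proof of Theorem 3

The upper bound follows from Proposition 5 and $R\le2\beta$.

For the lower bound, let $\ell=N^{-1}\log(d/r)$. Since $\nabla g(0)=0$, one of the points $W=(\pm I,I,\dots,I)$ has $D_g(W,0)\ge\frac12$. Thus $\kappa(g)\ge\frac12$, which suffices for $\ell\le8$.

If $\ell>8$, take $b=\lfloor(d/2r)^{1/s}\rfloor\ge2$. Then $\pi\Lambda_b\ge\ell/2-2\ge\ell/4$, and Proposition 6 applies. ∎

### B.4 Proof of Proposition 4

Let $e$ be a unit vector with $\|X^Te\|=\|X\|_2$.

*Part 1.* The kernel is even, so $\nabla h(0)=0$. Hence $D_h(\cdot,0)$ takes the same value at $(I,\dots,I)$ and at $U=\sqrt d\,(\pm ee^T,ee^T,\dots,ee^T)$. For one of the two signs,
$$D_h(U,0)\ge g(U)-g(0)\ge\tfrac12\|X\|_2^2\,d^N.$$

*Part 2.* Let $\phi(V)=h(V,ee^T,\dots,ee^T)$. Admissibility shows that $\phi(V)-\frac12\|X\|_2^2\|Ve\|^2$ is convex. By orthogonal invariance of $\phi$, this remains true when $Ve$ is replaced by the $k$-th column of $V$.

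Along $V=\operatorname{diag}(1,\dots,1,t,0,\dots,0)$, with $t$ in position $k$, the resulting convex function is even. So $\phi$ increases by at least $\frac12\|X\|_2^2$ from $t=0$ to $t=1$. Summing over $k$ gives $\phi(I)-\phi(0)\ge\frac d2\|X\|_2^2$. Since $\nabla\phi(0)=0$, the left side is a Bregman distance between two points of $\mathcal B$. ∎

## C Proof of Proposition 7

*Part 1.* Let $\beta=\beta(h_\star)$, which is at least $1/4$ by Section B.3. Suppose $\operatorname{gap}(W^k)>\varepsilon$, attained at $U$. In (3.3), compare $W^{k+1}$ with $W^k+t(U-W^k)$ for $t=\varepsilon/(8\beta)\le1$. Admissibility gives
$$g(W^{k+1})\le g(W^k)-t\varepsilon+4\beta t^2=g(W^k)-\frac{\varepsilon^2}{16\beta}.$$
The loss never increases and lies in $[0,2]$, so there are at most $32\beta/\varepsilon^2$ such iterates.

*Part 2.* The kernel of [1] is $c_N\|W\|_F^{2N}$ plus a convex function, where $c_N>0$ depends only on $N$. On $\mathcal B$ we have $\|\nabla g\|_F\le2\sqrt N$. With $\Delta=W^{k+1}-W^k$, the optimality condition of (3.3) gives
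$$Nc_N\|W^k\|_F^{2N-2}\|\Delta\|_F^2\le\langle\nabla h(W^{k+1})-\nabla h(W^k),\Delta\rangle\le\sqrt N\,\|\Delta\|_F.$$
As long as $\|W^k-W^0\|_F<1/(8\sqrt N)$, we have $\|W^k\|_F^2\ge d$, so the steps have length $O_N(d^{1-N})$. In this region $g>1/4$, because $g(W^0)=1/2$. Since $Y=0$, homogeneity gives $\operatorname{gap}(W)\ge\langle\nabla g(W),W\rangle=2Ng(W)>1$ there. Leaving the region takes $\Omega_N(d^{N-1})$ steps. ∎

## D Non-Linear Networks

In this appendix, $C$ denotes constants depending only on $N$ and $\sigma$.

### D.1 One logarithm per multiplication

A *martingale* means a martingale $W^0,\dots,W^T$ on a finite filtered probability space, with values in $4\mathcal B$. We write $\Delta_k$ for the increment of a quantity from time $k-1$ to time $k$. For a map $a:4\mathcal B\to\mathbb R^{d\times n_T}$, define
$$[a]=\sup_{4\mathcal B}\|a\|_F+\sup_{\text{martingales}}\Big(\mathbb E\sum_k\|a(W^k)-a(W^{k-1})\|_F^2\Big)^{1/2}.$$
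The next lemma is a version of the logarithmic paraproduct bound of [11, 12] in which $a(W^k)$ need not be a martingale. Its proof uses the greedy stopping times familiar from Lépingle's inequality [17].

**Lemma 13.** Let $(W^k)$ be a martingale, and let $M_k$ be $W_i^k$ or its transpose. Then
$$\Big(\mathbb E\sum_k\|\Delta_kM\,a(W^{k-1})\|_F^2\Big)^{1/2}\le C[a]\log d.$$
Consequently, $[W_ia]$ and $[W_i^Ta]$ are at most $C[a]\log d$.

*Proof.* First let $(c_k)$ be an adapted process with $\|c_k\|_F\le\lambda$, and put $J=1+\mathbb E\#\{k\ge1:c_k\ne c_{k-1}\}$. Pathwise,
$$\sum_k\|\Delta_kM\,c_{k-1}\|_F^2\le\sum_{j\ge0}\mathbf 1\{j=0\text{ or }c_j\ne c_{j-1}\}\sum_{k>j}\|\Delta_kM\,c_j\|_F^2.$$
By orthogonality of martingale increments, the inner sum has conditional expectation at most $16\lambda^2$ at time $j$. Hence
$$\Big(\mathbb E\sum_k\|\Delta_kM\,c_{k-1}\|_F^2\Big)^{1/2}\le4\lambda\sqrt J. \tag{D.1}$$

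Normalize $[a]=1$ and write $a_k=a(W^k)$. For $l\ge0$, set $a_0^l=a_0$ and
$$a_k^l=\begin{cases}a_{k-1}^l,&\text{if }\|a_k-a_{k-1}^l\|_F\le2^{-l},\\a_k,&\text{otherwise.}\end{cases}$$
Then $\|a_k-a_k^l\|_F\le2^{-l}$. The successive times at which $a^l$ changes, capped at $T$, are stopping times. Sampling $W$ at time $0$ and at these times gives another martingale. Each change contributes more than $4^{-l}$ to the sum in the definition of $[a]$, so the expected number of changes is at most $4^l$.

Take $L=\lceil\log_4d\rceil$ and decompose
$$a_k=a_k^0+\sum_{l=1}^L(a_k^l-a_k^{l-1})+(a_k-a_k^L).$$
Apply (D.1) to $a^0$ with $\lambda=1$ and $J\le2$. Apply it to $a^l-a^{l-1}$ with $\lambda=3\cdot2^{-l}$ and $J\le2\cdot4^l$. Each of these terms contributes at most $12\sqrt2$. The last term contributes at most
$$2^{-L}\Big(\mathbb E\sum_k\|\Delta_kM\|_F^2\Big)^{1/2}\le2^{-L}\cdot4\sqrt d\le4.$$
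Minkowski's inequality proves the first claim. The second follows from $\Delta_k(Ma)=\Delta_kM\,a_{k-1}+M_k\Delta_ka$. ∎

**Lemma 14.** Every martingale satisfies
$$\mathbb E\sum_k|D_{g_\sigma}(W^k,W^{k-1})|\le R_0:=C(\log d)^{2N-2}.$$

*Proof.* Write the forward and backward passes as
$$a_{N+1}=X,\quad z_i=W_ia_{i+1},\quad a_i=\sigma(z_i),\qquad\zeta_1=z_1-Y,\quad\zeta_{i+1}=\sigma'(z_{i+1})\odot W_i^T\zeta_i.$$
All these matrices have Frobenius norm at most $C$ on $4\mathcal B$, and $\nabla_{W_i}g_\sigma=\zeta_ia_{i+1}^T$.

Orthogonality gives $[z_N]\le8$. Assumption 2 gives $[a_i]\le C[z_i]$ and $[\zeta_{i+1}]\le C([W_i^T\zeta_i]+[z_{i+1}])$. By Lemma 13 and induction, for $1\le i\le N$,
$$[z_i]+[a_i]\le C(\log d)^{N-i},\qquad[\zeta_i]\le C(\log d)^{N+i-2}. \tag{D.2}$$

Let $W,W+H\in4\mathcal B$, and let $\Delta$ denote increments between these points. Then
$$\Delta g_\sigma=\langle\zeta_1,\Delta z_1\rangle+\tfrac12\|\Delta z_1\|_F^2,\qquad\Delta z_i=H_ia_{i+1}+H_i\Delta a_{i+1}+W_i\Delta a_{i+1}.$$
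For $i<N$, entrywise Taylor expansion of $\sigma$ gives
$$\langle\zeta_i,\Delta z_i\rangle=\langle\nabla_{W_i}g_\sigma,H_i\rangle+\langle H_i^T\zeta_i,\Delta a_{i+1}\rangle+\langle\zeta_{i+1},\Delta z_{i+1}\rangle+E_i,$$
with $|E_i|\le C\|\Delta z_{i+1}\|_F^2$. For $i=N$, only the first term is present. Therefore
$$|D_{g_\sigma}(W+H,W)|\le C\sum_{i=1}^N\|\Delta z_i\|_F^2+\sum_{i<N}\|H_i^T\zeta_i\|_F\,\|\Delta a_{i+1}\|_F.$$
Sum along the martingale and take expectations. By (D.2), the first sum contributes at most $C(\log d)^{2N-2}$. By Cauchy–Schwarz, Lemma 13 and (D.2), the $i$-th term of the second sum contributes at most
$$C(\log d)^{N+i-1}(\log d)^{N-i-1}=C(\log d)^{2N-2}.\qquad∎$$

### D.2 Proof of Theorem 8, Part 1

*A control function on $4\mathcal B$.* Following [9, Lemma 2.4], define
$$\psi(W)=-\sup\ \mathbb E\sum_k|D_{g_\sigma}(W^k,W^{k-1})|,$$
where the supremum is over martingales with $W^0=W$. By Lemma 14, $-R_0\le\psi\le0$.

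Let $W=tU+(1-t)V$ with $U,V\in4\mathcal B$ and $0<t<1$. A martingale may first move to $U$ or $V$, with probabilities $t$ and $1-t$, and then continue almost optimally. Hence
$$\begin{aligned}t\psi(U)+(1-t)\psi(V)-\psi(W)&\ge t|D_{g_\sigma}(U,W)|+(1-t)|D_{g_\sigma}(V,W)|\\&\ge|tg_\sigma(U)+(1-t)g_\sigma(V)-g_\sigma(W)|.\end{aligned}$$
Thus $\psi\pm g_\sigma$ are convex on $4\mathcal B$.

*Smoothing.* Let $\omega(W)=\|W\|_F^2/(Nd)$. Convolve $\psi$ and $g_\sigma$ with the same non-negative mollifier of small support. This preserves the convexity of their sum and difference on $\frac72\mathcal B$, and the mollified loss tends to $g_\sigma$ in $C^2$ there. We obtain a smooth convex function $\widetilde\psi$ on $\frac72\mathcal B$, with values in $[-R_0,0]$, such that $\widetilde\psi+\omega\pm g_\sigma$ are convex on $3\mathcal B$.

*Extension.* Let $\chi$ be a smooth cutoff, equal to $1$ on $3\mathcal B$ and supported in the interior of $\frac72\mathcal B$. Choose an integer $k$ with $4^k\ge2Nd+1$, and set
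$$Q(W)=\|W\|_F^2+\sum_i\operatorname{tr}\big((W_i^TW_i)^k\big).$$
Then $\nabla^2Q\succeq2I$, $Q\le2Nd$ on $\mathcal B$, and $Q\ge2Nd+1$ outside $2\mathcal B$. The sublevel sets of $Q$ are compact. So there is a smooth convex function $\Phi$, vanishing on $(-\infty,2Nd]$, with
$$2\Phi'(t)\ge\max_{Q\le t}\big(\|\nabla^2(\chi\widetilde\psi)\|_2+\|\nabla^2g_\sigma\|_2\big)\qquad\text{for all }t\ge2Nd+1.$$
Define $h=\chi\widetilde\psi+2\omega+\Phi\circ Q$. The Hessians of $h-\omega\pm g_\sigma$ are positive semidefinite on $2\mathcal B$ by the smoothing step, and outside $2\mathcal B$ by the choice of $\Phi$. Hence $h$ is admissible and strongly convex.

*Size.* On $\mathcal B$, the function $\Phi\circ Q$ and its gradient vanish. For $U,W\in\mathcal B$, the point $2W-U$ lies in $3\mathcal B$. Convexity of $\widetilde\psi$ then gives
$$D_h(U,W)\le\widetilde\psi(U)+\widetilde\psi(2W-U)-2\widetilde\psi(W)+2\omega(U-W)\le2R_0+8.\qquad∎$$

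### D.3 Proof of Theorem 8, Part 2

We replicate neurons so that $\sigma$ acts almost linearly. Let $b=\lfloor(d/2r)^{1/(3s)}\rfloor$, which is at least $2$ for large $d$, and let $n=b^s$. Let $e=\mathbf 1/n\in\mathbb R^{n^2}$, a unit vector.

In the construction of Section B.2, before padding, replace $W_i$ by $W_i\otimes ee^T$ for $i<N$, and $W_N$ by $W_N\otimes e$. Since $2rn^3\le d$, this gives networks $\widehat W^\theta(\delta)\in\mathcal B$. They are again affine in each coordinate of $\delta$.

We have $\sigma(z\otimes e)=\sigma_n(z)\otimes e$ with $\sigma_n(t)=n\sigma(t/n)$, and
$$\|\sigma_n(z)-\sigma'(0)z\|_F\le C\|z\|_F^2/n.$$
By induction over the layers, the output differs by at most $C/n$ in Frobenius norm from $\sigma'(0)^{N-1}$ times the output of the linear network. The computation leading to (B.1) shows that
$$\widehat F(\delta):=\sum_\theta\theta_1\theta_2\,g_\sigma(\widehat W^\theta(\delta))\qquad\text{satisfies}\qquad|\widehat F-\sigma'(0)^sF|\le C/n.$$
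For any kernel $h$ admissible for $g_\sigma$, inequality (B.2) holds with $\widehat F$ in place of $F$. Its sum has $n$ terms, so Lemma 12 gives
$$4R(h)\ge\sigma'(0)^s\Lambda_b^s-2C.$$
Since $r\le\sqrt d$, we have $\pi\Lambda_b\ge\frac1{3s}\log(\sqrt d/2)-1$. As $s=2N-2$ is even and $\sigma'(0)\ne0$, the claim follows for large $d$. ∎

## References

[1] M. C. Mukkamala, F. Westerkamp, E. Laude, D. Cremers, P. Ochs. Bregman proximal framework for deep linear neural networks. arXiv:1910.03638, 2019.

[2] H. H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42:330–348, 2017.

[3] J. Bolte, S. Sabach, M. Teboulle, Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.* 28:2131–2151, 2018.

[4] H. Lu, R. M. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28:333–354, 2018.

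[5] M. C. Mukkamala, P. Ochs. Beyond alternating updates for matrix factorization with inertial Bregman proximal gradient algorithms. arXiv:1905.09050, 2019.

[6] R. A. Dragomir, A. d'Aspremont, J. Bolte. Quartic first-order methods for low rank minimization. arXiv:1901.10791, 2019.

[7] K. Ding, J. Li, K.-C. Toh. Nonconvex stochastic Bregman proximal gradient method with application to deep learning. arXiv:2306.14522, 2023.

[8] M. C. Mukkamala, P. Ochs. Variable Bregman proximal gradient algorithms and applications. arXiv:2612.40860.

[9] N. Kalton, S. V. Konyagin, L. Veselý. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. arXiv:math/0605549, 2006.

[10] A. A. Ahmadi, G. Hall. DC decomposition of nonconvex polynomials with algebraic techniques. arXiv:1510.01518, 2015.

[11] N. H. Katz. Matrix valued paraproducts. *J. Fourier Anal. Appl.* 3:913–921, 1997.

[12] F. Nazarov, S. Treil, A. Volberg. Counterexample to the infinite dimensional Carleson embedding theorem. *C. R. Acad. Sci. Paris Sér. I* 325:383–388, 1997.

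[13] F. Nazarov, G. Pisier, S. Treil, A. Volberg. Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. *J. Reine Angew. Math.* 542:147–171, 2002.

[14] T. Mei. Notes on matrix valued paraproducts. arXiv:math/0512407, 2005.

[15] A. Culiuc, S. Treil. The Carleson embedding theorem with matrix weights. arXiv:1508.01716, 2015.

[16] R. Xu, J. Li, Y. Lu. On the width scaling of neural optimizers under matrix operator norms I: row/column normalization and hyperparameter transfer. arXiv:2603.09952, 2026.

[17] D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete* 36:295–316, 1976.
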